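# The Gain from Ordering with Adversarial Labels: Tight Bounds for ReLU Regression on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Kontonis, Ma and Tzamos showed that, with noiseless labels, an online learner can reduce its square loss by choosing the order of the examples. We determine how much ordering helps when the labels are adversarial, for ReLU regression with $\|w\|\le1$ on $n\ge Cd^3$ examples drawn uniformly from the unit sphere of $\mathbb R^d$, $d\ge3$. For labels in $[0,1]$, the minimax regret in a random order, against an adversary who sees the examples arrive, is $\Theta(\sqrt d\log n)$. When the learner chooses the order, it is $\Theta(\sqrt d)$, independent of the number of examples.

This cannot be extended far beyond nonnegative labels. For labels in $[-\beta,1]$ with $0\le\beta\le1$, the gain from ordering is $\Theta(\min\{\log n,\ 1+1/(\beta\sqrt d)\})$. It is constant once labels can be negative by as much as the typical size of a noiseless label. The results hold with probability 99% over the dataset and concern computationally unbounded learners.

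## 1 Introduction

A self-directed learner sees an unlabeled dataset in advance and decides in each round which example to predict next. Kontonis, Ma and Tzamos [KMT23] measured the value of this freedom in regression by the *gain from ordering*: the best loss in a random order divided by the best self-directed loss. On spherical data they obtained large gains for linear and ReLU targets by taking easy examples first.

Their learners solve linear systems in the observed labels, so they rely on exact labels. The standard model of online regression allows arbitrary labels and compares the learner with the best predictor in hindsight. We study the gain from ordering in that model. Let $B$ be the unit ball of $\mathbb R^d$ and let $f_w(x)=\max\{w\cdot x,0\}$.

**Definition 1.1 (Self-Directed ReLU Regression with Adversarial Labels).** The learner is given $\beta\in[0,1]$ and unit vectors $X=(x_1,\dots,x_n)$. In round $t$ it selects an unlabeled example $x^{(t)}$, predicts $\hat y^{(t)}\in\mathbb R$, and receives an adversarial label $y^{(t)}\in[-\beta,1]$. Its regret is
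$$\sum_{t=1}^n(\hat y^{(t)}-y^{(t)})^2-\min_{w\in B}\sum_{t=1}^n\big(f_w(x^{(t)})-y^{(t)}\big)^2 .$$
We write $\mathcal R^{\rm sd}_\beta(X)$ for the minimax regret.

**Definition 1.2 (Gain from Ordering).** Let $\mathcal R^{\rm rand}_\beta(X)$ be the minimax regret when $x^{(t)}=x_t$ for all $t$. For i.i.d. examples this is a uniformly random order. The gain from ordering is $\mathcal G_\beta(X)=\mathcal R^{\rm rand}_\beta(X)/\mathcal R^{\rm sd}_\beta(X)$.

One might expect little gain here, because the adversary chooses each label after the learner has chosen the example. This leads to our question.

> *How far beyond noiseless labels does the gain from ordering extend?*

### 1.1 Our Results and Techniques

We determine both regrets up to absolute constants.

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Let $d\ge3$, and let $X$ consist of $n\ge Cd^3$ i.i.d. uniform points of the unit sphere. With probability at least 99%, simultaneously for all $\beta\in[0,1]$,*
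$$\mathcal R^{\rm sd}_\beta(X)=\Theta\big(\sqrt d+\beta d\log n\big),\qquad \mathcal R^{\rm rand}_\beta(X)=\Theta\big((\sqrt d+\beta d)\log n\big).$$
*Consequently, with the convention $1/0=\infty$,*
$$\mathcal G_\beta(X)=\Theta\Big(\min\Big\{\log n,\ 1+\frac1{\beta\sqrt d}\Big\}\Big).$$

For nonnegative labels, ordering removes the dependence on $n$ altogether. The gain $\Theta(\log n)$ needs no warm start, appears with polynomially many examples, and is unbounded in every fixed dimension $d\ge3$. For $\beta\ge1/\sqrt d$, no learner gains more than a constant, however large the dataset is.

Two restrictions should be noted. First, the upper bounds are attained by the minimax strategy, and we do not give an efficient algorithm. Second, the labels in the random-order benchmark may depend on the order. For labels that ignore the order we prove a weaker bound, $\Omega(\log n/\sqrt d)$, which still grows with $n$ (Proposition 5.3).

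**Why ordering helps.** By duality, we may suppose that the adversary draws each label from a distribution whose mean is known to the learner. Regret then arises only because the comparator can fit the noise. In a random order, the adversary lets the comparator fit fresh noise each time the number of rounds doubles, and moves the later means to match. Each doubling yields regret of order $\sqrt d$.

A label in $[0,1]$ with mean $p$ has variance at most $p$. Just on the active side of the kink of the ReLU, the adversary must therefore give almost noiseless labels, or else use means that no ReLU fits. These examples still determine $w$. Our ordering rule first uses thinner and thinner slabs next to the estimated kink, and then widens the slabs again. The noisy examples come only after the comparator has been pinned down, and the costs of the phases form two geometric series.

### 1.2 Related Work

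Self-directed learning was studied early on in [GS94, BKM97]. The closest work is [KMT23]. With noiseless labels on the sphere, it obtains a gain of roughly $\min\{d,n^{2/d}\}$ for linear regression. For ReLU regression, its Theorem 5.1 also gives a gain of order $\min\{d,\log n\}/\log d$ from a warm start at a constant acute angle. Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ23] separate self-directed from random order for noiseless halfspaces. With realizable labels, a single bounded-norm ReLU can be learned with constant loss in any order; see [DMM26].

For binary classification with adversarial labels, Devulapalli and Hanneke [DH24] show that worst-case self-directed regret still grows like $\sqrt n$; see also [DPR26]. For linear regression with adversarial labels in a prescribed order, the minimax regret is of order $d\log n$ [Vov01, AW01, BKM+15]. We are not aware of an earlier result in which ordering reduces square-loss regret against adversarial labels from logarithmic to bounded.

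Several of our tools are borrowed. The duality step follows [AABR09, RS14]. Shrinking slabs come from margin-based active learning [BBZ07], and taking easy examples first is the principle of [KMT23]. One lower bound uses an adversary that follows the best comparator, in the spirit of [TW00]. The other uses the link between cumulative risk and mutual information [HO97].

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a large absolute constant $A$ in Appendix A and set $k_*=Ad^{3/2}$.

For an example $x$ we write $z=\sqrt d\,x$. For real $k$, let $X_k=\{x_i:i\le k\}$, and let $\kappa=k/d^{3/2}$ be its *normalized size*. For a unit vector $v$ and $\theta\in(0,1]$, define
$$S(v,\theta)=\{x:0\le v\cdot z\le\theta\},\qquad N_{v,\theta}(u)=\min_{\alpha\in\mathbb R}\big(\|u-\alpha v\|+\theta|\alpha|\big).$$
The function $N_{v,\theta}$ is a norm, and $N_{v,\theta}(u)\ge\theta\|u\|$.

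We use the randomness of the dataset only through the following property.

**Definition 2.1 (Regular Dataset).** $X$ is regular if the following hold for all $k\in[k_*/2,n]$.

* **(R1)** For every intersection $H$ of at most five affine halfspaces, $\big||X_k\cap H|/k-\Pr(x\in H)\big|\le\kappa^{-1/4}$, where $x$ is uniform on the sphere.
* **(R2)** For every unit $u$ and every $I\subseteq X_k$ of size $\ell\ge1$, we have $\sum_{x\in I}(u\cdot z)^2\le C\big(d+\log k+\ell\log(ek/\ell)\big)$.

**Lemma 2.2.** *An i.i.d. uniform dataset is regular with probability at least 99%.*

**Lemma 2.3 (Geometric Lemma).** *Let $X$ be regular and $k\in[k_*,n]$. For all $u,w,w'\in\mathbb R^d$:*

*(a) $\sum_{x\in X_k}(u\cdot x)^2\le C\|u\|^2k/d$.*

*(b) $\sum_{x\in X_k\setminus X_{k/2}}(f_w(x)-f_{w'}(x))^2\ge c\|w-w'\|^2k/d$.*

*(c) Let $v$ be a unit vector and let $\kappa\ge A\theta^{-4}$. Then $|X_k\cap S(v,\theta)|\le C\theta k$. If moreover $w,w'$ are nonzero and both $w/\|w\|$ and $w'/\|w'\|$ lie within distance $\theta/20$ of $v$, then*
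$$\sum_{x\in X_k\cap S(v,\theta)}(f_w(x)-f_{w'}(x))^2\ge c\,N_{v,\theta}(w-w')^2\,\theta k/d .$$

Both lemmas are proved in Appendix A. In Sections 3–5, $X$ is a fixed regular dataset with $d\ge3$ and $n\ge Cd^3$.

## 3 From Adversarial Labels to Noise with Known Means

In this section we bound the minimax regret by the supremum of a noise process. We then bound that process on one batch of examples.

### 3.1 The Reduction

A *labeling rule* assigns a finitely supported distribution on $[-\beta,1]$ to each labeled history and each next example. When the labels are drawn from such a rule, let $p_t$ and $\nu_t$ be the conditional mean and variance of $y^{(t)}$, and let $\xi_t=y^{(t)}-p_t$. Write $\mathbf E_t$ for expectation conditional on everything that precedes this draw. Since $0\le y^{(t)}+\beta\le2$ and $e^a\le1+a+a^2e^{|a|}/2$, we have
$$|\xi_t|\le2,\qquad \nu_t\le2(p_t+\beta),\qquad \mathbf E_t\,e^{s\xi_t}\le\exp\big(\nu_ts^2e^{2|s|}/2\big).\tag{1}$$

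Write $f_t(w)=f_w(x^{(t)})$, and split
$$f_t(w)-p_t=b_t(w)+h_t(w).$$
Here $b_t(w)=0$ if $p_t\ge\beta$. Otherwise $b_t(w)$ is $f_t(w)-p_t$ clipped to $[-\beta,\beta]$. In both cases $|h_t(w)-h_t(w')|\le|(w-w')\cdot x^{(t)}|$. The split gives a variance bound that does not involve $\beta$:
$$h_t(w)\ne h_t(w')\quad\Longrightarrow\quad\nu_t\le4\big(|p_t|+f_t(w)+f_t(w')\big).\tag{2}$$
Indeed, if $p_t\ge\beta$ then $\nu_t\le4p_t$. Otherwise $\nu_t\le4\beta$, and one of $|f_t(w)-p_t|$ and $|f_t(w')-p_t|$ exceeds $\beta$.

**Lemma 3.1.** *There is a labeling rule with the following property. Select the examples by any deterministic procedure that depends on the past examples, means and labels. Let $\hat w^{(t)}$ be any vector determined before $y^{(t)}$ is drawn, and set*
$$Z(w)=\sum_t\xi_t\big(h_t(w)-h_t(\hat w^{(t)})\big),\qquad D(w)=\sum_t(f_t(w)-p_t)^2 .$$
*Then*
$$\mathcal R^{\rm sd}_\beta(X)\le C(1+\beta d\log n)+\tfrac12\,\mathbf E\sup_{w\in B}\big(4Z(w)-D(w)\big).$$
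*The same holds for $\mathcal R^{\rm rand}_\beta(X)$, with a suitable labeling rule and the order $x^{(t)}=x_t$.*

*Proof.* For a labeled history $H$, define $V(H)$ by backward induction. If all examples are labeled, $V(H)$ is minus the loss of the best comparator. Otherwise,
$$V(H)=\min_x\ \min_{\hat y\in[-\beta,1]}\ \max_{y\in[-\beta,1]}\big[(\hat y-y)^2+V(H,(x,y))\big],$$
where $x$ ranges over the examples that may come next. The function $V$ is continuous in the labels, and $V(\emptyset)$ is the minimax regret.

The bracket is convex in $\hat y$. By the minimax theorem, for each $H$ and $x$ there is a distribution $q$ for which the inner min-max equals $\min_{\hat y}\mathbf E_{y\sim q}[(\hat y-y)^2+V(H,(x,y))]$. Only the expectations of $y$, $y^2$ and $V(H,(x,y))$ matter, so by Carathéodory's theorem we may take $q$ finitely supported. This defines the labeling rule.

If $p$ is the mean of $q$, then $V(H)\le\mathbf E_{y\sim q}[(p-y)^2+V(H,(x,y))]$ for every allowed $x$. Iterating and expanding the squares gives
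$$V(\emptyset)\le\mathbf E\sup_{w\in B}\Big(2\sum_t\xi_t(f_t(w)-p_t)-D(w)\Big).$$
The sum $\sum_t\xi_th_t(\hat w^{(t)})$ has mean zero and does not depend on $w$. Also $\sum_tb_t(w)^2\le D(w)$. Hence
$$V(\emptyset)\le\tfrac12\mathbf E\sup_B U+\tfrac12\mathbf E\sup_B(4Z-D),\qquad U(w)=\sum_t\big(4\xi_tb_t(w)-b_t(w)^2\big).$$

If $\beta=0$, then $U=0$. Otherwise let $\lambda=1/(64\beta)$. Whenever $b_t(w)\ne0$, we have $\nu_t\le4\beta$ and $|b_t(w)|\le\beta$. So (1) gives $\mathbf E_te^{4\lambda\xi_tb_t(w)}\le e^{\lambda b_t(w)^2}$, and therefore $\mathbf Ee^{\lambda U(w)}\le1$ for each fixed $w$.

The function $U$ is $10n$-Lipschitz, and $B$ has a $(1/n)$-net of size at most $(3n)^d$. By Jensen's inequality, $\mathbf E\sup_BU\le64\beta d\log(3n)+10$. $\square$

### 3.2 The Noise on One Batch

A *batch* is a set of examples that are labeled in consecutive rounds and that is determined before the first of those rounds. We identify a batch with its set of rounds.

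A norm $N$ is *admissible* for a batch $I$ if for every $u$ there is a vector $u'$ such that
$$\|u'\|\le N(u)\qquad\text{and}\qquad|u\cdot z|\le|u'\cdot z|+N(u)\quad\text{for all }x\in I.$$
The Euclidean norm is always admissible. The norm $N_{v,\theta}$ is admissible when $I\subseteq S(v,\theta)$: take $u'=u-\alpha v$ for the minimizing $\alpha$.

The next lemma shows that little noise can be fitted on a batch where the current estimate is small.

**Lemma 3.2 (Batch Lemma).** *Fix a labeling rule and condition on the history before a batch $I\subseteq X_k$, where $k\in[k_*,n]$. Fix an admissible norm $N$, numbers $r>0$, $\rho\ge0$, $\mu\ge1$, and a vector $\hat w$ with $\sum_{t\in I}f_t(\hat w)^2\le\rho^2k/d$. Let*
$$W=\sup\Big\{\Big|\sum_{t\in I}\xi_t\big(h_t(w)-h_t(\hat w)\big)\Big|\ :\ N(w-\hat w)\le r,\ \ \sum_{t\in I}(f_t(w)-p_t)^2\le\mu\sqrt d\Big\}.$$
*Then*
$$\|W\|_8\le C\sqrt d\cdot r\sqrt\kappa\cdot\big(\rho+r+\sqrt{\mu/\kappa}\big)^{1/2}.$$

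Here $\|W\|_8=(\mathbf EW^8)^{1/8}$, and a supremum of absolute values over the empty set is $0$. The proof is in Appendix B. To turn such bounds into regret bounds, we use peeling.

**Lemma 3.3.** *Let $Z$ and $D\ge0$ be random functions on $B$. Suppose that for every $\mu\ge1$,*
$$\Big\|\sup_{w\in B:\,D(w)\le\mu\sqrt d}|Z(w)|\Big\|_8\le C\sqrt d\,\mu^{13/16}.$$
*Then $\mathbf E\sup_B(Z-D)=O(\sqrt d)$.*

*Proof.* Let $W_i$ be the supremum for $\mu=2^i$. Then
$$\sup_B(Z-D)\le W_0+\sum_{i\ge1}\big(W_i-2^{i-1}\sqrt d\big)_+ .$$
Since $(a-b)_+\le a^8/b^7$ for $a\ge0$ and $b>0$, the $i$-th term has expectation at most $C\sqrt d\,2^{-i/2}$. $\square$

## 4 Upper Bounds

### 4.1 Regret in a Random Order

We begin with the benchmark, where each doubling of the number of examples costs $O(\sqrt d)$.

**Proposition 4.1.** $\mathcal R^{\rm rand}_\beta(X)=O\big((\sqrt d+\beta d)\log n\big)$.

*Proof.* Let $k_j=n2^{j-J}$ for $0\le j\le J$, where $J$ is chosen so that $k_0\in[k_*,2k_*)$. The batches are $I_0=X_{k_0}$ and $I_j=X_{k_j}\setminus X_{k_{j-1}}$. Let $D_j$ and $Z_j$ be the contributions of $I_j$ to $D$ and $Z$, and let $D_{-1}=0$. On $I_j$ we take $\hat w^{(t)}=\hat w_j$, where $\hat w_0=0$ and $\hat w_j$ minimizes $D_{j-1}$ over $B$. Then
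$$\sup_B(4Z-D)\le\tfrac12\sum_j\sup_B\,(8Z_j-D_j-D_{j-1}).$$

Suppose $w\in B$ and $D_j(w)+D_{j-1}(w)\le\mu\sqrt d$, with $\mu\ge1$. For $j\ge1$, the triangle inequality gives $\sum_{t\in I_{j-1}}(f_t(w)-f_t(\hat w_j))^2\le4\mu\sqrt d$. By Lemma 2.3(b), $\|w-\hat w_j\|\le C\sqrt{\mu/\kappa_j}$. This also holds for $j=0$, because $\kappa_0\le2A$.

Apply Lemma 3.2 with the Euclidean norm, this radius, and $\rho=C$. It bounds the $L_8$ norm of the supremum of $|Z_j(w)|$ over these $w$ by $C\sqrt d\,\mu^{3/4}$. By Lemma 3.3, each of the $O(\log n)$ terms has expectation $O(\sqrt d)$. Lemma 3.1 completes the proof. $\square$

### 4.2 Regret with a Chosen Order

We now show that a suitable order makes the costs of the phases summable.

**Proposition 4.2.** $\mathcal R^{\rm sd}_\beta(X)=O(\sqrt d+\beta d\log n)$.

Choose the integer $J\ge0$ with $n2^{-50J}\in[k_*,2^{50}k_*)$. For $0\le j\le2J$, set
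$$\theta_j=2^{-\min\{j,\,2J-j\}},\qquad k_j=n\,2^{-50\max\{J-j,\,0\}},\qquad m_j=\theta_j^4k_j .$$
The exponents are not optimized. We use three properties of this schedule:

* $\kappa_j=k_j/d^{3/2}\ge A\theta_j^{-50}$. In particular, $m_j\ge k_*$.
* Each of $\theta_j,k_j,m_j$ changes by at most a constant factor between consecutive phases.
* Each value of $\theta_j$ occurs at most twice.

The following is the selection procedure that we insert in Lemma 3.1.

> **Algorithm 1 (Kink-First Ordering).** For $j=0,1,\dots,2J$:
>
> 1. Let $\hat w_j$ minimize $\sum_t(f_t(w)-p_t)^2$ over $w\in B$, where the sum is over all previous rounds. Take $\hat w_0=0$.
> 2. Let $v_j=\hat w_j/\|\hat w_j\|$, or any fixed unit vector if $\hat w_j=0$.
> 3. *(Slab batch.)* Select all unlabeled examples of $X_{k_j}\cap S(v_j,\theta_j)$.
> 4. *(Exploration batch.)* Select all unlabeled examples of $X_{m_j}$.

Since $m_{2J}=n$, every example is selected. The exploration batches give a rough estimate of the comparator, which is enough to position the slabs. The slab batches then give a more accurate one.

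*Proof of Proposition 4.2.* Take $\hat w^{(t)}=\hat w_j$ during phase $j$, and let $Z_j$ be the contribution of that phase to $Z$. Fix $\mu\ge1$, and put
$$B_\mu=\{w\in B:D(w)\le\mu\sqrt d\},\qquad W_j=\sup_{w\in B_\mu}|Z_j(w)|.$$
By Lemmas 3.1 and 3.3, it suffices to prove
$$\sum_j\|W_j\|_8\le C\sqrt d\,\mu^{13/16}.\tag{3}$$
The set $B_\mu$ depends on the future. We will show that, for every outcome, it lies in balls that are determined at the start of phase $j$. Lemma 3.2 then applies conditionally on the history.

Let $w\in B_\mu$. By the choice of $\hat w_j$ and the triangle inequality,
$$\sum_{t\text{ before phase }j}\big(f_t(w)-f_t(\hat w_j)\big)^2\le4\mu\sqrt d .\tag{4}$$
For $j\ge1$ these rounds include all of $X_{m_{j-1}}$, so Lemma 2.3(b) gives
$$\|w-\hat w_j\|\le\varepsilon_j:=C\sqrt{\mu/(\theta_j^4\kappa_j)} .\tag{5}$$
This also holds for $j=0$, because $\kappa_0\le2^{50}A$.

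Write $\theta=\theta_j$ and $\kappa=\kappa_j$. The whole phase is a batch contained in $X_{k_j}$. Apply Lemma 3.2 to it with the Euclidean norm, $r=\varepsilon_j$ and $\rho=C\|\hat w_j\|$. Conditionally on the history,
$$\|W_j\|_8\le C\sqrt{d\mu}\;\theta^{-2}\big(\|\hat w_j\|+\varepsilon_j\big)^{1/2}.\tag{6}$$
Let $\theta_*<1$ be a small absolute constant, to be chosen in Case 3.

**Case 1: $\theta>\theta_*$ or $\theta^{-32}\le\mu$.** Since $\varepsilon_j\le C\sqrt\mu$, the bound (6) is at most $C\sqrt d\,\mu^{3/4}\theta^{-2}$. The sum of $\theta_j^{-2}$ over these phases is at most $C\mu^{1/16}$. Together they contribute at most $C\sqrt d\,\mu^{13/16}$.

In all other phases, $j\ge1$ and $\mu<\theta^{-32}$. Since $\kappa\ge\theta^{-50}$, we then have
$$\sqrt{\mu/\kappa}\le\theta^9,\qquad\varepsilon_j\le C\theta^7,\qquad\varepsilon_{j-1}\le C\theta^7 .$$
We divide these phases according to the norm of $\hat w_j$.

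**Case 2: $\|\hat w_j\|\le\theta^5$.** Here (6) gives $\|W_j\|_8\le C\sqrt{d\mu}\,\theta^{1/2}$.

**Case 3: $\|\hat w_j\|>\theta^5$.** Let $w\in B_\mu$. By (5), the vectors $w$, $\hat w_j$ and $\hat w_{j-1}$ are within $C\theta^7$ of one another. If $\theta_*$ is small enough, they are all nonzero, and their directions are within $C\theta^2\le\theta_{j-1}/20$ of one another.

All of $X_{k_{j-1}}\cap S(v_{j-1},\theta_{j-1})$ is labeled before phase $j$. Thus (4) and Lemma 2.3(c) give
$$N_{v_{j-1},\theta_{j-1}}(w-\hat w_j)\le C\sqrt{\mu/(\theta\kappa)} .$$
Since $\|v_j-v_{j-1}\|\le\theta_{j-1}$ and $\theta\le2\theta_{j-1}$, we have $N_{v_j,\theta}\le3N_{v_{j-1},\theta_{j-1}}$. Therefore
$$N_{v_j,\theta}(w-\hat w_j)\le r:=C\sqrt{\mu/(\theta\kappa)},\qquad\|w-\hat w_j\|\le r/\theta,$$
and $r\le C\theta^8$. We now bound the two batches separately.

The slab batch has at most $C\theta k_j$ examples, and $f_t(\hat w_j)\le\theta/\sqrt d$ on each of them. Lemma 3.2 applies with the norm $N_{v_j,\theta}$, radius $r$ and $\rho=C\theta^{3/2}$. It gives
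$$C\sqrt d\cdot\sqrt{\mu/\theta}\cdot\theta^{3/4}=C\sqrt{d\mu}\,\theta^{1/4}.$$

The exploration batch lies in $X_{m_j}$, whose normalized size is $\theta^4\kappa$. Lemma 3.2 applies with the Euclidean norm, radius $r/\theta$ and $\rho=C$. Its last factor is bounded, so it gives
$$C\sqrt d\cdot(r/\theta)\sqrt{\theta^4\kappa}=C\sqrt{d\mu}\,\theta^{1/2}.$$

So in every phase outside Case 1, the conditional $L_8$ norm of $W_j$ is at most $C\sqrt{d\mu}\,\theta_j^{1/4}$ for every history. The same bound then holds unconditionally. Since $\sum_j\theta_j^{1/4}=O(1)$, inequality (3) follows. $\square$

## 5 Lower Bounds

The adversaries in this section are randomized and ignore the predictions. The bounds therefore also hold for the expected regret of randomized learners.

### 5.1 Nonnegative Labels

Every learner pays once for fitted noise. In a random order, the adversary can make it pay at every scale.

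**Proposition 5.1.** *For every $\beta\in[0,1]$, we have $\mathcal R^{\rm sd}_\beta(X)=\Omega(\sqrt d)$ and $\mathcal R^{\rm rand}_\beta(X)=\Omega(\sqrt d\log n)$.*

*Proof.* Fix a unit vector $v$. Put $w_0=v/2$, $a=1/(8\sqrt d)$ and $Q=\{x:v\cdot z\ge1/2\}$. By (R1) and inequality (7) in Appendix A, $|X_k\cap Q|\ge k/16$ for $k\in[k_*,n]$. If $\|w-w_0\|\le a$, then $w\in B$ and $f_w(x)=w\cdot x\in[a,5/8]$ for all $x\in Q$.

For $x\in X\cap Q$, let $\xi_x$ be independent mean-zero variables with values in $\{-a,1/4\}$. Their variance is $a/4$. For all other examples let $\xi_x=0$.

Take any integer $J\ge0$ with $n2^{-J}\ge Ad^{5/2}$. Let $k_j=n2^{j-J}$, $I_0=X_{k_0}$ and $I_j=X_{k_j}\setminus X_{k_{j-1}}$. For a small constant $\gamma\le1/32$, define
$$M_j=\sum_{x\in X_{k_j}}\xi_x\,x,\qquad r_j=\frac{\gamma d^{3/4}}{\sqrt{k_j}},\qquad w_{j+1}=w_j+r_j\frac{M_j}{\|M_j\|},$$
with $w_{j+1}=w_j$ if $M_j=0$. We have $\sum_{i\ge j}r_i\le4r_j$ and $4r_0\le a$, so every $w_j$ is within $a$ of $w_0$.

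The adversary labels each $x\in I_j$ by $f_{w_j}(x)+\xi_x$, which lies in $[0,1]$. In the order $x_1,x_2,\dots$, the vector $w_j$ depends only on earlier rounds. The noise $\xi_x$ is independent of those rounds, so the learner's expected loss is at least $\mathbf E\sum_x\xi_x^2$.

Now consider the comparator $w=w_{J+1}$. All the functions $f_{w_j}$ are linear on $Q$, so its loss equals
$$\sum_x\xi_x^2-2\sum_j\sum_{x\in I_j}\xi_x\,x\cdot(w-w_j)+\sum_j\sum_{x\in I_j}\big(f_w(x)-f_{w_j}(x)\big)^2 .$$
Exchanging the order of summation shows that the middle double sum is $\sum_jr_j\|M_j\|$. By Lemma 2.3(a), batch $j$ contributes at most $Cr_j^2k_j/d=C\gamma^2\sqrt d$ to the last sum.

Let $V_j=\mathbf E\|M_j\|^2$. Then $V_j\ge ak_j/64\ge1$. Expanding the fourth moment gives
$$\mathbf E\|M_j\|^4\le3V_j^2+\sum_{x\in X_{k_j}}\mathbf E\xi_x^4\le4V_j^2 .$$
By Hölder's inequality, $\mathbf E\|M_j\|\ge\sqrt{V_j}/2$, and so $r_j\,\mathbf E\|M_j\|\ge c\gamma\sqrt d$. The expected regret is therefore at least $(J+1)(c\gamma-C\gamma^2)\sqrt d$. For small $\gamma$ this is $\Omega((J+1)\sqrt d)$.

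Since $n\ge Cd^3$, we may take $J=\Omega(\log n)$, which gives the random-order bound. For $J=0$ the labels are independent with fixed means. The argument then applies to every self-directed learner. $\square$

### 5.2 Negative Labels

If labels can be negative, the adversary can add noise at the kink as well. Each unit of information about the target then costs $\Omega(\beta)$, in any order.

**Proposition 5.2.** *For every $\beta\in(0,1]$, we have $\mathcal R^{\rm sd}_\beta(X)=\Omega(\beta d\log n)$.*

*Proof.* Let $\delta=n^{-1/12}$, and let $P$ be a maximal $\delta$-separated subset of $\frac12B$. Then $(2\delta)^{-d}\le|P|\le(2/\delta)^d$. Draw $w$ uniformly from $P$. Given $w$, draw independent labels in $\{-\beta,1\}$ with means $f_w(x)$. The probability of the label $1$ is
$$q_w(x)=\frac{f_w(x)+\beta}{1+\beta}\in[\beta/2,\,3/4].$$

Fix the learner's internal randomness. Its expected regret is at least $\sum_t\mathbf E\,\mathbf{Var}_t(f_w(x^{(t)}))$, where $\mathbf{Var}_t$ is the posterior variance before round $t$.

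Let $\bar q$ be the posterior mean of $q_w(x^{(t)})$. The relative entropy of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(\bar q)$ is at most $(q-\bar q)^2/(\bar q(1-\bar q))$. Hence round $t$ reveals at most $(8/\beta)\mathbf{Var}_t(f_w(x^{(t)}))$ nats about $w$. By the chain rule, the expected regret is at least $(\beta/8)\,I(w;y)$, where $y$ is the vector of all labels. This mutual information does not depend on the order.

It remains to bound $I(w;y)$ from below. For $w'\in P\setminus\{w\}$, Lemma 2.3(b) gives
$$\Delta:=\sum_{x\in X}(f_w(x)-f_{w'}(x))^2\ge cn\delta^2/d\ge c\,d\,n^{1/6}.$$
By Hoeffding's inequality, the square loss of $w'$ is at most that of $w$ with probability at most $e^{-\Delta/8}$. By a union bound, least squares over $P$ recovers $w$ with probability at least $1/2$. Fano's inequality gives $I(w;y)\ge\frac12\log|P|-\log2=\Omega(d\log n)$. $\square$

With $\beta=1$, the same proof applies to linear predictors, because $|w\cdot x-w'\cdot x|\ge|f_w(x)-f_{w'}(x)|$. For them, regret $O(d\log n)$ is attainable in every order [Vov01, AW01]. So for $n\ge Cd^3$, the gain that [KMT23] obtain for linear regression on the sphere drops to $\Theta(1)$ under adversarial labels in $[-1,1]$.

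### 5.3 Labels That Ignore the Order

The adversary of Proposition 5.1 uses the order of the past examples. Random-order regret is unbounded in $n$ even without that information.

**Proposition 5.3.** *There is a prior on $w\in B$ such that, with conditionally independent labels $y\sim\mathrm{Bernoulli}(f_w(x))$, every learner that uses the order $x_1,\dots,x_n$ has expected regret $\Omega(\log n/\sqrt d)$.*

*Proof.* Fix a unit vector $v$ and let $w=\lambda v$. The scalar $\lambda$ has a fixed smooth density on $[1/4,1/2]$ that vanishes at the endpoints and has finite Fisher information. Put $a_t=f_v(x_t)$. The label of $x_t$ carries Fisher information at most $8a_t$ about $\lambda$. For $k\in[k_*,n]$, Lemma 2.3(a) and Cauchy–Schwarz give $\sum_{t\le k}a_t\le Ck/\sqrt d$.

The van Trees inequality [GL95] says that the Bayes squared error is at least the reciprocal of the sum of the prior's and the sample's expected Fisher information. So every estimate of $\lambda$ from labels in $X_k$ has mean squared error at least $c\sqrt d/k$.

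By Lemma 2.3(b), $\sum_{k/2<t\le k}a_t^2\ge ck/d$. On these rounds, the learner's expected loss therefore exceeds that of $f_w$ by at least $c/\sqrt d$. There are $\Omega(\log n)$ disjoint blocks of this form, and the expected excess loss is nonnegative in every round. $\square$

### 5.4 Proof of Theorem 1.3

By Lemma 2.2, $X$ is regular with probability at least 99%. Regularity does not depend on $\beta$. The upper bounds are Propositions 4.1 and 4.2. The lower bounds follow from Propositions 5.1 and 5.2, together with $\mathcal R^{\rm rand}_\beta(X)\ge\mathcal R^{\rm sd}_\beta(X)$. Finally, with $b=\beta\sqrt d$,
$$\mathcal G_\beta(X)=\Theta\Big(\frac{(1+b)\log n}{1+b\log n}\Big)=\Theta\big(\min\{\log n,\ 1+1/b\}\big).\qquad\square$$

## A Proofs Deferred from Section 2

The constants in this appendix do not depend on $A$, which is chosen large in terms of them.

Let $x$ be uniform on the sphere, with $d\ge3$. The vector $z=\sqrt d\,x$ is isotropic and sub-Gaussian with an absolute constant [Ver18, Theorem 3.4.6]. For unit $v$, the density of $v\cdot z$ is proportional to $(1-s^2/d)^{(d-3)/2}$. It is at most $C$ everywhere and at least $c$ on $[0,1]$.

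For $\omega$ uniform on the unit sphere of any $\mathbb R^m$ and unit $u$, the variable $\sqrt m\,u\cdot\omega$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives
$$\Pr\big(\sqrt m\,u\cdot\omega\ge1/2\big)\ge3/32.\tag{7}$$

### A.1 Proof of Lemma 2.2

First let $k\ge k_*/2-1$ be an integer. Intersections of five halfspaces have VC dimension $O(d)$. By the VC inequality [Ver18, Theorem 8.3.23] and the bounded differences inequality, the largest deviation in (R1) is at most
$$C\sqrt{(d+\log k)/k}\le C\kappa^{-3/8},$$
except with probability $k^{-2}$. For large $A$, this implies (R1), including the rounding error for real $k$.

For (R2), fix a set of $\ell$ indices. The matrix whose rows are the corresponding vectors $z$ has operator norm at most $\sqrt\ell+C(\sqrt d+\sqrt s)$, except with probability $2e^{-s}$ [Ver18, Theorem 4.6.1]. Take $s=\ell\log(ek/\ell)+3\log k$. A union bound over the at most $(ek/\ell)^\ell$ sets, and over $\ell\le k$, gives (R2) except with probability $2k^{-2}$.

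For large $A$, the failure probabilities sum over $k$ to less than $0.01$. $\square$

### A.2 Proof of Lemma 2.3

Part (a) is (R2) with $I=X_k$.

For (b), assume $\|w\|\ge\|w'\|$ and $u=w-w'\ne0$. Then $u\cdot w\ge0$ and $\|w\|\ge\|u\|/2$. The event $\{u\cdot z\ge0,\ w\cdot z\ge0\}$ has probability at least $1/4$. By the upper bound on the density, for a small constant $c$ the set
$$H=\{x:u\cdot z\ge c\|u\|,\ w\cdot z\ge c\|w\|\}$$
has probability at least $1/8$. Applying (R1) at $k$ and at $k/2$ shows that $H$ contains at least $k/32$ points of $X_k\setminus X_{k/2}$. At each of them,
$$f_w(x)-f_{w'}(x)=\min\{u\cdot x,\ w\cdot x\}\ge c\|u\|/(2\sqrt d).$$

For (c), the error in (R1) is at most $A^{-1/4}\theta$. The bound on the size of the slab follows from the upper bound on the density.

Write $u=w-w'=\alpha v+u_\perp$ with $u_\perp\perp v$. Exchanging $w$ and $w'$ if necessary, assume $\alpha\ge0$. Condition on $v\cdot z=s\in[\theta/2,\theta]$. The component of $z$ orthogonal to $v$ is uniform on a sphere of radius $\sqrt{d-s^2}\ge\sqrt{d-1}$ in $v^\perp$. By (7), with conditional probability at least $3/32$,
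$$u\cdot z\ge(\theta\alpha+\|u_\perp\|)/2\ge N_{v,\theta}(u)/2 .$$

The conditional second moment of $(w/\|w\|-v)\cdot z$ is at most $\frac32(\theta/20)^2$. Since $s\ge\theta/2$, Markov's inequality shows that $w\cdot z<0$ with conditional probability at most $3/200$. The same holds for $w'$. As $3/32-6/200>1/16$, the set
$$\{x:\ \theta/2\le v\cdot z\le\theta,\ \ w\cdot x\ge0,\ \ w'\cdot x\ge0,\ \ u\cdot z\ge N_{v,\theta}(u)/2\}$$
has probability at least $c\theta$. It is an intersection of five halfspaces, so for large $A$ it contains at least $c\theta k/2$ points of $X_k$. At each of them, $f_w(x)-f_{w'}(x)=u\cdot x\ge N_{v,\theta}(u)/(2\sqrt d)$. $\square$

## B Proof of Lemma 3.2

Put
$$\Lambda=\rho+r+\sqrt{\mu/\kappa},\qquad K=d+\log k,\qquad T=\{w:N(w-\hat w)\le r\}.$$
Let $\|\cdot\|_I$ be the Euclidean norm over the rounds of the batch. By admissibility and Lemma 2.3(a), every $w\in T$ satisfies $\|f_w\|_I\le C\Lambda\sqrt{k/d}$. Since $\mu\sqrt d=(\mu/\kappa)(k/d)$, the set that defines $W$ is empty outside the event
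$$E=\big\{\|p\|_I\le C\Lambda\sqrt{k/d}\big\}.$$
We first bound one increment of the process on $E$, and then apply chaining.

**Claim B.1.** *Fix distinct $w,w'\in T$. Let $g_t=h_t(w)-h_t(w')$ and $\sigma=N(w-w')/\sqrt d$. For every $s>0$,*
$$\Pr\Big(E\ \text{ and }\ \Big|\sum_{t\in I}\xi_tg_t\Big|>C\sigma\big(\sqrt{s\Lambda\kappa d}+s+K\big)\Big)\le2e^{-s}.$$

*Proof of Claim.* By admissibility, $|g_t|\le\sigma(|u\cdot z^{(t)}|+1)$ for a fixed vector $u$ with $\|u\|\le1$. Let $\ell_t$ be the rank of $|u\cdot z^{(t)}|$ in decreasing order within the batch. Applying (R2) to the $\ell_t$ largest terms gives $|g_t|\le\alpha_t+\alpha'_t$, where
$$\alpha_t=C\sigma\sqrt{\log(ek/\ell_t)},\qquad\alpha'_t=C\sigma\sqrt{K/\ell_t}\;\mathbf 1\{\ell_t\le K\}.$$
These bounds are deterministic. They satisfy
$$\sum_t\alpha'_t\le C\sigma K,\qquad\sum_t\alpha_t^4e^{4\alpha_t/\sigma}\le C\sigma^4\sum_{\ell\le k}\sqrt{k/\ell}\le C\sigma^4k .$$

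Let $g'_t$ be $g_t$ clipped to $[-\alpha_t,\alpha_t]$. It is determined before $y^{(t)}$ is drawn. Replacing $g_t$ by $g'_t$ changes $\sum_t\xi_tg_t$ by at most $C\sigma K$.

Put $a_t=|p_t|+f_t(w)+f_t(w')$. For $|\lambda|\le1/\sigma$, inequalities (1) and (2) give
$$\mathbf E\exp\Big(\lambda\sum_t\xi_tg'_t-2\lambda^2\sum_ta_t\alpha_t^2e^{2\alpha_t/\sigma}\Big)\le1 .$$
On $E$ we have $\|a\|_I\le C\Lambda\sqrt{k/d}$. By Cauchy–Schwarz, on $E$,
$$\sum_ta_t\alpha_t^2e^{2\alpha_t/\sigma}\le C\sigma^2\Lambda k/\sqrt d=C\sigma^2\Lambda\kappa d .$$
Hence
$$\mathbf E\Big[\mathbf 1_E\exp\Big(\lambda\sum_t\xi_tg'_t\Big)\Big]\le\exp(C\lambda^2\sigma^2\Lambda\kappa d).$$
The claim follows from Markov's inequality with $\lambda=\pm\sigma^{-1}\min\{1,\sqrt{s/(\Lambda\kappa d)}\}$. $\diamond$

Let $T_0=\{\hat w\}$. For $i\ge1$, let $T_i$ be a $2^{-i}r$-net of $T$ in the norm $N$, of size at most $(3\cdot2^i)^d$. Link each point of $T_i$ to a nearest point of $T_{i-1}$. Apply Claim B.1 to each such link, with $3(i+1)d+s$ in place of $s$. The failure probabilities sum to at most $e^{-s}$.

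The links at level $i$ have length at most $2^{1-i}r$, and the process is continuous in $w$. Summing along chains, and recalling that $W=0$ outside $E$, we obtain with probability at least $1-e^{-s}$ that
$$W\le\frac{Cr}{\sqrt d}\Big(\sqrt{(d+s)\Lambda\kappa d}+s+K\Big).$$
Integrating this tail bound gives $\|W\|_8\le(Cr/\sqrt d)\big(d\sqrt{\Lambda\kappa}+K\big)$.

Finally, $\Lambda\ge\kappa^{-1/2}$, so $K\le Cd\kappa^{1/4}\le Cd\sqrt{\Lambda\kappa}$. Therefore $\|W\|_8\le C\sqrt d\,r\sqrt{\kappa\Lambda}$. $\square$
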